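# Many Humans in the Loop: $n$-wise Comparisons Are Exponentially More Powerful than Pairs in Preference-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider reinforcement learning from trajectory preferences when each episode is judged by a new overseer. Every overseer has a preference function from a known class, and the agent seeks the policy that the population prefers. Pairwise win probabilities determine this policy. Nevertheless, we prove that learning it from one comparison per overseer can take $2^{\Omega(d)}$ episodes, even if the class has Eluder dimension $\tilde O(d)$ and the dynamics are known. Occasionally showing one overseer a larger group of trajectories removes this barrier. We give an algorithm with regret $\tilde O(\mathrm{poly}(d,H,\log A)\sqrt K)$ under general function approximation, where $H$ is the horizon, $A$ the number of actions and $K$ the number of episodes. It allows unknown dynamics and adversarially chosen overseers, and it uses at most three trajectories per episode on average. We also determine how large the groups must be. For accuracy $\varepsilon$, a maximum size of $1/\varepsilon$ is necessary and sufficient for polynomial sample complexity, up to $\mathrm{poly}(d)$ and logarithmic factors. The same threshold holds for ranking feedback, where an inference dimension characterizes learnability.

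## 1 Introduction

Reinforcement learning (RL) needs a signal that says which behavior is good. When a numerical reward is hard to specify, preference-based RL (PbRL) obtains this signal by asking a person to compare trajectories (Christiano et al., 2017).

Chen et al. (2022) developed the theory of PbRL with general function approximation. They obtained $\sqrt K$ regret for transition and preference classes of bounded Eluder dimension and covering number. They also introduced RL with $n$-wise comparisons, in which $n$ trajectories are judged together. Their analysis credits this feedback with a factor $\sqrt n$ in one term of the regret, and they left $n$-wise rankings as an open problem.

In that theory, all feedback comes from one preference function. In applications it often comes from many people, each of whom answers a few questions and leaves. A single comparison then reflects the population's average preference function, which belongs only to the convex hull of the class. Convex hulls can be much more complex than the original class. For instance, an average of generalized linear models is a two-layer neural network of arbitrary width.

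This paper asks whether a population of simple overseers is as easy to satisfy as one overseer. The answer depends on the size of the groups they are shown. Our results are the following.

- **Upper bound.** We propose Multilevel Optimistic Self-Play (MOSP). For any sequence of overseers, its regret is $\tilde O(\sqrt K)$ and depends on the complexity of the individual class instead of its convex hull. On average, $3/2$ comparisons per overseer suffice (Theorem 4.2).
- **Lower bound and threshold.** If groups have size at most $n$, accuracy $c/(dn)$ can require $2^{\Omega(d)}$ episodes for $d$-dimensional generalized linear overseers (Theorem 4.4). MOSP reaches accuracy $\tilde O(d/n)$ in polynomially many episodes. Thus $n$-wise comparisons have an exponential advantage over pairs.
- **Rankings.** We extend both results to $n$-wise rankings. For exact rankings, one combinatorial dimension governs both a single overseer and an arbitrary population (Theorems 5.2 and 5.3).

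## 2 Related Work

**Preference-based RL.** Early regret analyses treat tabular dynamics (Novoseller et al., 2020; Pacchiano et al., 2021). Chen et al. (2022) and Wang et al. (2023) allow general, possibly intransitive preferences. Their bounds depend on the Eluder dimension of a class containing the aggregate preference. The natural target is the von Neumann winner (Dudík et al., 2015), which no-regret self-play can find (Swamy et al., 2024). Tsuchiya et al. (2025) study adversarial preferences in MDPs with a Borda objective. Multiway comparisons under a single Plackett–Luce model are analyzed by Zhu et al. (2023) and Wang et al. (2023). In that model, pairs already give polynomial sample complexity.

**Heterogeneous Overseers.** Richer queries are known to reveal quantities that one comparison per person cannot identify. Examples are utility correlations (Cherapanamjeri et al., 2025), higher moments of the voter distribution (Ge et al., 2026), and average utilities under a logistic link (Aiyer and Shao, 2026). Our target is already identified by pairs. The separation here concerns the cost of exploration, and to our knowledge it is new.

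**Adversarial Decision Making.** Foster et al. (2022) show that the convex hull of a model class governs adversarial learning with one decision per round. Several queries per round are known to help in bandit convex optimization (Agarwal et al., 2010). We show that a bounded average number of queries avoids the convex hull for every class of bounded Eluder dimension and covering number.

**Techniques.** We use the single-term multilevel estimator of Rhee and Glynn (2015) and a logarithmic loss transform related to implicit exploration (Neu, 2015). Our policy update is an exponential-weights recursion over histories, as in Kozuno et al. (2021). The transition estimator is that of Chen et al. (2022). Inference dimension and its bound for linear functions come from Kane et al. (2017). Our lower bounds use the Fourier argument familiar from learning parities with restricted access to samples (Blum et al., 1994; Steinhardt et al., 2016).

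## 3 Preliminaries

We write $[m]=\{1,\dots,m\}$ and use $c,C$ for absolute constants. The notation $\tilde O$ hides logarithmic factors, except that we keep $\log A$ explicit.

### 3.1 PbRL with Many Overseers

The MDP has a finite state space $\mathcal S$, an action space of size $A\ge2$, horizon $H$, a fixed initial state $s_1$ and an unknown kernel $\mathbb P\in\mathcal P$. No bound depends on $|\mathcal S|$.

Histories are denoted $x_h=(s_1,a_1,\dots,s_h)$ and $z_h=(x_h,a_h)$. A trajectory is $\tau=z_H$. The set $\Pi$ contains all randomized history-dependent policies and is closed under mixing. We write $\mathbb E^\pi$ for expectation over a trajectory drawn from $(\mathbb P,\pi)$.

The known class $\mathcal F_T$ consists of functions $T(\tau,\tau')\in[0,1]$ satisfying $T(\tau,\tau')+T(\tau',\tau)=1$. When an argument of $T$ is a policy or a distribution, we average over an independent trajectory drawn from it.

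In episode $k\in[K]$, an overseer $T_k$ is drawn from an unknown distribution $\nu_k$ on $\mathcal F_T$. This distribution may depend arbitrarily on earlier episodes. Independently of the draw given the past, the agent chooses a group size $n_k\ge2$ and policies $\pi_{k,1},\dots,\pi_{k,n_k}$. It runs each policy once and observes trajectories $\tau_1,\dots,\tau_{n_k}$.

A comparison of $(\tau_i,\tau_j)$ is a Bernoulli variable with mean $T_k(\tau_i,\tau_j)$. Comparisons are independent given the overseer and the trajectories. We consider two protocols.

- **Complete comparisons:** all pairs $i<j$ are compared.
- **Matched comparisons:** only the pairs $(1,2),(3,4),\dots$ are compared.

Let $\bar T_k=\mathbb E_{T\sim\nu_k}T$. The regret is
$$
\mathrm{Reg}(K)=\max_{\pi\in\Pi}\sum_{k=1}^K\frac1{n_k}\sum_{i=1}^{n_k}\Big(\bar T_k(\pi,\pi_{k,i})-\frac12\Big).
$$

For a *fixed population*, $\nu_k=\nu$ for all $k$, and we define $\mathrm{Gap}(\hat\pi)=\max_\pi\bar T(\pi,\hat\pi)-\frac12$. A policy with gap zero is a von Neumann winner. The mixture of the played policies with weights $1/(Kn_k)$ has gap $\mathrm{Reg}(K)/K$.

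**Remark 3.1.** For a fixed population and $n_k=2$, this is the pairwise model of Chen et al. (2022) with preference function $\bar T$. If $\nu$ is a point mass and $n_k=n$, complete comparisons give their $n$-wise model. Their regret is then at most $n\,\mathrm{Reg}(K)$.

### 3.2 General Function Approximation

**Definition 3.2 (Eluder dimension; Russo and Van Roy, 2013).** A point $x$ is *$\epsilon$-independent* of $x_1,\dots,x_m$ with respect to a class $\mathcal G$ if some $g,g'\in\mathcal G$ satisfy
$$\sum_i(g-g')^2(x_i)\le\epsilon^2\quad\text{and}\quad|(g-g')(x)|>\epsilon.$$
The $\alpha$-Eluder dimension is the greatest length of a sequence in which, for some common $\epsilon\ge\alpha$, each point is $\epsilon$-independent of its predecessors.

Let $\mathcal F_P$ consist of the maps $(s,a,f)\mapsto\sum_{s'}P(s'|s,a)f(s')$ for $P\in\mathcal P$, where $f:\mathcal S\to[0,1]$. We take $\mathcal P$ and $\mathcal F_T$ to be closed, so least-squares minimizers exist.

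Set $\alpha=(KH)^{-2}$. Let $d_P,d_T\ge1$ bound the $\alpha$-Eluder dimensions of $\mathcal F_P,\mathcal F_T$, and let $N_P,N_T$ be their sup-norm covering numbers at scale $\alpha$. For $\delta\in(0,1)$ and the constant $C_0$ of Lemma E.1, define
$$
\beta_P=C_0\log\frac{4N_P}{\alpha\delta},\qquad
\beta_T=C_0\log\frac{N_T}{\alpha^2},\qquad
\Lambda=H\log A+\log\frac4\delta .
$$

**Remark 3.3 (Linear models).** A generalized linear overseer has $T(\tau,\tau')=g(\theta^\top\psi(\tau,\tau'))$, with known features $\psi\in\mathbb R^d$ and a known increasing link $g$. Suppose that norms are polynomially bounded and that the ratio of the largest to the smallest slope of $g$ is bounded. Then $d_T,\beta_T=\tilde O(d)$ (Russo and Van Roy, 2013). For $d$-dimensional linear mixture MDPs, $d_P,\beta_P=\tilde O(d)$ (Ayoub et al., 2020).

## 4 Main Results for RL with $n$-wise Comparisons

We first describe MOSP and bound its regret. We then show that its large groups cannot be avoided.

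### 4.1 Algorithm

MOSP draws all trajectories of an episode from one policy. The loss of a trajectory is its probability of losing to that policy.

From the current overseer's answers, the agent computes a lower bound on this loss for every trajectory, including those never executed. Since the bound is optimistic, it needs to be accurate only under the current policy. Larger groups make it more accurate. Randomizing the group size gives the bias of a large group at the average cost of a small one.

> **Algorithm 1: MOSP**
>
> **Input:** a maximum group size $n=2^J$ with $2\le n\le K$, and $(D,\omega)$-certificates (Definition 4.1).
>
> Set $q_j=2^{-j}/J$ for $2\le j\le J$, and $q_1=1-\sum_{j\ge2}q_j$.
>
> Set $\eta=\min\{1,\sqrt{\Lambda/((2+DJ^2)K)}\}$, and let $\pi_1$ be uniform.
>
> For $k=1,\dots,K$:
> 1. Compute the transition estimate $\hat{\mathbb P}_k$ and the bonus $b_k$.
> 2. Draw $j\sim q$. Run $\pi_k$ a total of $n_k=2^j$ times and collect the feedback.
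> 3. Set $\hat\ell_k=(c_j-c_{j-1})/q_j$ and $y_k=\min\{1,\eta\hat\ell_k\}$.
> 4. Compute $\pi_{k+1}$ by (2) and (3).

The expected group size is $\sum_j2^jq_j\le3$.

**Certificates.** Imagine that all $n$ trajectories are drawn and judged, and that the agent sees only the first $2^j$ and the feedback among them. This has the same law as step 2.

**Definition 4.1.** Let $0=c_0\le c_1\le\dots\le c_J\le1$ be functions on trajectories, where $c_j$ is computed from the first $2^j$ trajectories and the feedback among them. They are *$(D,\omega)$-certificates* if the following hold for every overseer $T$ and every distribution $\rho$, when $\tau,\tau_1,\dots,\tau_n$ are i.i.d. from $\rho$.

- **(C1)** $\mathbb E\,c_J(\sigma)\le T(\rho,\sigma)+\omega$ for each fixed trajectory $\sigma$.
- **(C2)** $\mathbb E\,c_J(\tau)\ge\frac12-\omega$.
- **(C3)** $\mathbb E\,(c_j(\tau)-c_{j-1}(\tau))^2\le D2^{-j}$ for $2\le j\le J$.

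For either comparison protocol, let $\hat T_j\in\mathcal F_T$ be the least-squares fit to the comparisons among the first $2^j$ trajectories. Let $\mathcal B_j$ contain those $T'\in\mathcal F_T$ for which $(T'-\hat T_j)^2$ sums to at most $\beta_T$ over these pairs. We use
$$
c_j(\tau)=\max_{i\le j}\ \inf_{T'\in\mathcal B_i}T'(\tau_1,\tau).\tag{1}
$$
Only the current overseer's answers enter (1).

**Transition Estimates and Bonuses.** We apply value-targeted regression to the first trajectory of each episode. Each transition $(s,a,s')$ is stored with a target function $f$, giving a regression input $(s,a,f)$ and a response $f(s')$.

Let $\hat{\mathbb P}_k\in\mathcal P$ be the least-squares fit to the data from episodes before $k$. Let $\mathcal B_{P,k}$ contain the kernels in $\mathcal P$ whose predictions on these inputs are within squared distance $\beta_P$ of those of $\hat{\mathbb P}_k$. Define
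$$
b_k(s,a)=\max_{f:\mathcal S\to[0,1]}\ \sup_{P,P'\in\mathcal B_{P,k}}\sum_{s'}(P-P')(s'|s,a)f(s').
$$
The maximizing $f$ is the target stored for $(s,a)$ in episode $k$. The bonus $b_k(s,a)$ equals the total variation diameter of the confidence set at $(s,a)$.

**Policy Update.** Let $B_k(z_h)=\sum_{l\le\min\{h,H-1\}}b_k(s_l,a_l)$. Call $z_h$ *cut* if $B_k(z_h)>1/8$. Every extension of a cut history is cut. Working backward in $h$, define
$$
Q_k(z_h)=
\begin{cases}
0,&z_h\text{ cut},\\
\log(1+y_k(z_H)),&z_h\text{ uncut},\ h=H,\\
\sum_{s'}\hat{\mathbb P}_k(s'|s_h,a_h)V_k(z_h,s')-8\eta\, b_k(s_h,a_h),&z_h\text{ uncut},\ h<H,
\end{cases}\tag{2}
$$
$$
V_k(x)=-\log\sum_a\pi_k(a|x)e^{-Q_k(x,a)},\qquad
\pi_{k+1}(a|x)=\pi_k(a|x)\,e^{V_k(x)-Q_k(x,a)}.\tag{3}
$$

### 4.2 Regret Upper Bound

**Theorem 4.2.** For any adaptively chosen $\nu_1,\dots,\nu_K$, with probability at least $1-\delta$, MOSP with the certificates (1) satisfies
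$$
\mathrm{Reg}(K)=O\Big(\sqrt{d_P\beta_PHK}+\sqrt{D\Lambda K}\,\log n+\omega K\Big),
$$
with the following parameters.

(a) For complete comparisons, $D=C(d_T+\sqrt{d_T\beta_T})$ and $\omega=D/n$.

(b) For matched comparisons, $D=Cd_T\beta_T\log(1/\alpha)$ and $\omega=\sqrt{D/n}$.

The proof is in Appendix A. Taking $n>K/2$ in (b) gives
$$\mathrm{Reg}(K)=\tilde O\Big(\sqrt{d_P\beta_PHK}+\sqrt{d_T\beta_THK\log A}\Big)$$
with at most $3/2$ comparisons per overseer on average. The transition term has the same form as the single-overseer bound of Chen et al. (2022). The preference term is larger by a factor $\tilde O(\sqrt{H\log A})$.

Substituting Remark 3.3 into (a) gives the following.

**Corollary 4.3.** Consider a linear mixture MDP and generalized linear overseers as in Remark 3.3, both of dimension $d$, with complete comparisons. For $n\ge\sqrt K$,
$$\mathrm{Reg}(K)=\tilde O\big(\sqrt{d(d+\log A)HK}\big).$$
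For a fixed population, gap $\varepsilon$ is reached with maximum group size $\tilde O(d/\varepsilon)$ after $\tilde O(d(d+\log A)H/\varepsilon^2)$ episodes.

### 4.3 Information-Theoretic Lower Bound

The lower bounds use known dynamics, $H=2$ and a fixed population. In each instance, one first action strictly beats every other first action.

**Theorem 4.4.** Consider algorithms that use complete comparisons on groups of size at most $n$ and then output a policy $\hat\pi$.

(a) For every $n\ge2$ and all $d$ above an absolute constant, there are an MDP with $A\le2^d$ and a $d$-dimensional generalized linear class, with $2^d$ members and slope ratio at most $3$, such that the following holds. For every algorithm using $K\le2^{d/2}$ episodes, some population gives
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge\frac{c}{dn}.$$
In particular, the minimax expected regret is at least $cK/(dn)$.

(b) For every integer $r\ge1$ there is $\varepsilon_r>0$ such that the following holds. For every fixed $n$ and all sufficiently large $d$, reaching expected gap $\varepsilon_r$ requires more than $d^r$ episodes in the worst case over populations of $d$-dimensional Bradley–Terry overseers with utilities in $[-1,1]$.

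The proof is in Appendix B. Part (a) and Corollary 4.3 give the following threshold for generalized linear overseers.

| Maximum group size | Episodes needed for gap $\varepsilon$ |
|---|---|
| $2\le n\le c/(d\varepsilon)$ | $2^{\Omega(d)}$ in the worst case |
| $n\ge\tilde\Omega(d/\varepsilon)$ | $\tilde O\big(d(d+\log A)H/\varepsilon^2\big)$ |

Taking $K=\lfloor2^{d/2}\rfloor$ in (a) also shows that a general guarantee of $\mathrm{poly}(d,\log A)\sqrt K$ regret requires some groups of size $\sqrt K/\mathrm{polylog}(K)$. Part (b) shows that even with the standard logistic link, no fixed group size gives $\mathrm{poly}(d,1/\varepsilon)$ sample complexity.

## 5 RL with $n$-wise Rankings

Suppose an overseer ranks trajectories after adding i.i.d. continuous noise to their utilities, as in the Plackett–Luce model. The orders within disjoint pairs are then independent comparisons. Theorem 4.2(b) therefore applies to arbitrary mixtures of such overseers.

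Exact rankings need a different argument, because their preference functions are step functions and Remark 3.3 does not cover them.

### 5.1 Setup and Learning Objective

Each overseer has a utility $u$ from a known class $\mathcal U$ and reports the order of the presented trajectories under $u$, including ties. The regret is defined as before, using
$$T_u(\tau,\tau')=\tfrac12+\tfrac12\,\mathrm{sign}\big(u(\tau)-u(\tau')\big).$$

The next definition is a one-sided version of the inference dimension of Kane et al. (2017).

**Definition 5.1.** A *star of size $m$* consists of a utility $u\in\mathcal U$, a pivot trajectory $\sigma_0$, and trajectories $\sigma_1,\dots,\sigma_m$ with the following property. For each $i\in[m]$, some $u_i\in\mathcal U$ orders $\{\sigma_l:0\le l\le m,\ l\ne i\}$ exactly as $u$ does, but satisfies $T_{u_i}(\sigma_0,\sigma_i)<T_u(\sigma_0,\sigma_i)$. Let $d_R$ be the largest size of a star, or $1$ if there is none.

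### 5.2 Algorithm

We run MOSP with the certificates
$$
c_j(\tau)=\min\big\{T_{u'}(\tau_1,\tau):\ u'\in\mathcal U\text{ agrees with the ranking of }\tau_1,\dots,\tau_{2^j}\big\}\tag{4}
$$
and with $D=2d_R$.

### 5.3 Theoretical Guarantees

**Theorem 5.2.** For any adaptively chosen $\nu_1,\dots,\nu_K$, with probability at least $1-\delta$,
$$
\mathrm{Reg}(K)=O\Big(\sqrt{d_P\beta_PHK}+\sqrt{d_R\Lambda K}\,\log n+\frac{d_RK}{n}\Big).
$$
If $\mathcal U=\{\theta^\top\phi:\theta\in\mathbb R^d\}$ with integer features $\phi(\tau)\in\{-M,\dots,M\}^d$, then $d_R=O(d\log(2dM))$.

The linear case needs no margin condition and no assumption on the distribution of $\theta$. The next theorem shows that both long rankings and a bound on $d_R$ are necessary.

**Theorem 5.3.**

(a) For every $n\ge2$ and all even $d$ above an absolute constant, there is a known MDP with $H=2$, $A\le2^d$ and integer features in dimension $d$ with $\log M=O(d+\log n)$ such that the following holds. Every algorithm using at most $2^{d/4}$ rankings, each of length at most $n$, has $\mathbb E\,\mathrm{Gap}(\hat\pi)\ge c/(dn)$ for some fixed population of linear utilities.

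(b) For every class $\mathcal U$, there is a set of trajectories with the following property. Suppose the agent chooses directly from this set, and a single fixed overseer from $\mathcal U$ gives all rankings. Reaching gap $1/8$ with probability $1/2$ requires a budget of at least $d_R/4-1$ trajectories in the worst case.

Thus, with known dynamics and at constant accuracy, $\tilde O(d_RH\log A)$ trajectories suffice in expectation for every population. A single overseer can already force $\Omega(d_R)$. The proofs are in Appendices C and D.

## 6 Conclusion

When overseers differ, one comparison from each can make exploration exponentially expensive. Rare large groups restore $\sqrt K$ regret under assumptions on individual overseers alone. For complete comparisons and for exact rankings, the required group size scales as $1/\varepsilon$.

Three questions remain open. The bounds on the threshold differ by a polynomial factor in $d$. MOSP recurses over all histories, so it is not computationally efficient. Finally, we have not studied how much adaptive questioning can reduce the work of the overseers who receive large groups.

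## A Proof of Theorem 4.2

Let $\mathbb E_k$ denote expectation conditional on the earlier episodes and on $\nu_k$. Under this conditioning, $\pi_k$, $\hat{\mathbb P}_k$, $b_k$ and the event $\mathcal E_k=\{\mathbb P\in\mathcal B_{P,k}\}$ are fixed. Put
$$\bar B_k=\min\{1,B_k\},\qquad\Gamma_k=\mathbb E^{\pi_k}\bar B_k(\tau),\qquad S=2+DJ^2.$$

**Lemma A.1.** With probability at least $1-\delta/2$, all events $\mathcal E_k$ hold and $\sum_k\Gamma_k\le6\sqrt{d_P\beta_PHK}$.

*Proof.* By Lemma E.1, all $\mathcal E_k$ hold with probability at least $1-\delta/4$.

Fix $\epsilon\ge\alpha$. List in time order the regression inputs whose bonus exceeded $\epsilon$ when they were collected. For each such input, two kernels in the current confidence set have predictions that differ there by more than $\epsilon$. Their squared differences over earlier episodes sum to at most $4\beta_P$.

Apply Lemma E.2, exempting the other inputs from the same episode. The list has length at most $d_P(H+4\beta_P/\epsilon^2)$. Integrate this count over $\epsilon$, using the trivial count $KH$ below $\sqrt{4d_P\beta_P/(KH)}$. If $\tau_{k,1}$ is the first trajectory of episode $k$, this gives
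$$\sum_kB_k(\tau_{k,1})\le d_PH+4\sqrt{d_P\beta_PHK}.$$

Since $\min\{K,d_PH\}\le\sqrt{d_PHK}$, we get $\sum_k\bar B_k(\tau_{k,1})\le5\sqrt{d_P\beta_PHK}$. The Azuma–Hoeffding inequality, with failure probability $\delta/4$, completes the proof. ∎

Lemmas A.2 and A.3 and Proposition A.4 hold for any $(D,\omega)$-certificates.

**Lemma A.2.** Let $\ell_k=\mathbb E_k\hat\ell_k$ and $m_k=\eta^{-1}\mathbb E_k[y_k/(1+y_k)]$. Then $0\le m_k\le\ell_k\le1$, and
$$
\ell_k(\tau)\le\bar T_k(\pi_k,\tau)+\omega,\qquad
\mathbb E^{\pi_k}m_k(\tau)\ge\tfrac12-\omega-\eta S.
$$

*Proof.* The level $j$ is independent of the overseer and of the imagined full group. Averaging over $j$ therefore telescopes to $\ell_k=\mathbb E_kc_J\in[0,1]$. Condition (C1), averaged over $\nu_k$, gives the bound on $\ell_k$.

By (C3) and $q_1\ge1/2$,
$$\mathbb E^{\pi_k}\mathbb E_k\hat\ell_k(\tau)^2\le2+\sum_{j=2}^J\frac{D2^{-j}}{q_j}\le S.$$
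For $t\ge0$ and $y=\min\{1,t\}$, we have $t-t^2\le y/(1+y)\le t$. Apply this with $t=\eta\hat\ell_k$ and use (C2). ∎

For a trajectory $\tau$, let $I_k(\tau)$ be the set of steps $h<H$ at which $z_h$ is uncut. Define
$$B_k^\circ(\tau)=\sum_{h\in I_k(\tau)}b_k(s_h,a_h)\le\min\{\tfrac18,\bar B_k(\tau)\},$$
$$
Y_k(\tau)=Q_k(\tau)-8\eta B_k^\circ(\tau)+\sum_{h\in I_k(\tau)}\sum_{s'}(\hat{\mathbb P}_k-\mathbb P)(s'|s_h,a_h)\,V_k(z_h,s').
$$

**Lemma A.3.** On $\mathcal E_k$:

(i) $\mathbb E_ke^{Y_k(\tau)}\le e^{\eta\ell_k(\tau)}$ for every $\tau$.

(ii) $\mathbb E_ke^{-V_k(s_1)}\le\exp\big(-\eta(\tfrac12-\omega-\eta S-51\Gamma_k)\big)$.

*Proof.* We drop the index $k$ from the functions. With $B(z_0)=0$, backward induction in (2) and (3) gives
$$-8\eta\big(\tfrac18-B(z_{h-1})\big)_+\le V(x_h)\le\log2.$$
In particular, $V\ge-\eta$.

Jensen's inequality gives $V(x)\le\sum_a\pi_k(a|x)Q(x,a)$. At full trajectories, $\mathbb E_kQ(\tau)\le\eta\ell(\tau)\le\eta$. A second backward induction therefore gives $\mathbb E_kV(x)\le\eta$ for every $x$.

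*(i)* Define
$$G=\sum_{h\in I(\tau)}\sum_{s'}\big((\hat{\mathbb P}-\mathbb P)(s'|s_h,a_h)\big)_+\,\big(V(z_h,s')+\eta\big).$$
Each kernel difference sums to zero, and $V+\eta\ge0$. Hence $G$ bounds the last term of $Y(\tau)$ from above.

On $\mathcal E_k$, the positive part at step $h$ has mass at most $b(s_h,a_h)$. Thus $0\le G\le1$ and $\mathbb E_kG\le2\eta B^\circ$. Using $e^G\le1+2G$ and $e^{Q(\tau)}\le1+y\le2$, we obtain
$$
\mathbb E_ke^{Y}\le e^{-8\eta B^\circ}\,\mathbb E_k[1+y+4G]\le e^{-8\eta B^\circ}(1+\eta\ell+8\eta B^\circ)\le e^{\eta\ell}.
$$

*(ii)* Apply Jensen's inequality to each transition in (2) and unroll the recursion. This gives
$$
e^{-V(s_1)}\le\mathbb E_{\tau\sim(\hat{\mathbb P},\pi_k)}\,e^{-Q(\tau)+8\eta B^\circ(\tau)}\le\mathbb E_{\tau\sim(\hat{\mathbb P},\pi_k)}\big[e^{-Q(\tau)}+16\eta B^\circ(\tau)\big].
$$
The second step uses $Q(\tau)\ge0$ and $8\eta B^\circ\le1$. Taking $\mathbb E_k$ yields
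$$\mathbb E_ke^{-V(s_1)}\le1-\eta\,\mathbb E_{\tau\sim(\hat{\mathbb P},\pi_k)}\,g(\tau),\qquad g=m\,\mathbf 1\{\tau\text{ uncut}\}-16B^\circ.$$
The function $g$ takes values in $[-2,1]$. Since $\mathbf 1\{\tau\text{ cut}\}\le8\bar B$, it also satisfies $g\ge m-24\bar B$.

Couple the trajectories under $\mathbb P$ and $\hat{\mathbb P}$ step by step. While they agree, step $h$ separates them with probability at most $b(s_h,a_h)$. If they separate, then either this happens at an uncut history or the $\mathbb P$-trajectory is cut. Their total variation distance is therefore at most
$$\mathbb E^{\pi_k}\big[B^\circ+\mathbf 1\{\tau\text{ cut}\}\big]\le9\Gamma_k.$$

It follows that $\mathbb E_{(\hat{\mathbb P},\pi_k)}g\ge\mathbb E^{\pi_k}m-24\Gamma_k-27\Gamma_k$. Lemma A.2 and $1-t\le e^{-t}$ give (ii). ∎

**Proposition A.4.** With probability at least $1-\delta$,
$$\mathrm{Reg}(K)\le3\sqrt{S\Lambda K}+2\omega K+306\sqrt{d_P\beta_PHK}.$$

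*Proof.* If $\Lambda\ge SK$, the bound exceeds $K$ and is trivial. Otherwise $\eta=\sqrt{\Lambda/(SK)}$.

Let $\pi[\tau]$ and $\mathbb P[\tau]$ be the products of the action probabilities and of the transition probabilities along $\tau$. Then $\sum_\tau\mathbb P[\tau]=A^H$. By Lemma A.3(i), the variable
$$Z=\sum_\tau\mathbb P[\tau]\exp\Big(\sum_k\mathbf 1_{\mathcal E_k}\big(Y_k(\tau)-\eta\ell_k(\tau)\big)\Big)$$
has mean at most $A^H$. Hence $\log Z\le\Lambda$ with probability at least $1-\delta/4$.

Likewise, Lemma A.3(ii) and Markov's inequality give, with probability at least $1-\delta/4$,
$$
\sum_k\mathbf 1_{\mathcal E_k}\Big(\eta\big(\tfrac12-\omega-\eta S-51\Gamma_k\big)-V_k(s_1)\Big)\le\log(4/\delta).\tag{5}
$$
We work on these two events and the event of Lemma A.1.

For every $\pi\in\Pi$ simultaneously, Jensen's inequality and $\pi[\tau]\le1$ give
$$\sum_k\mathbb E^\pi[Y_k-\eta\ell_k]\le\log Z\le\Lambda.\tag{6}$$

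By (3),
$$\log\frac{\pi_k[\tau]}{\pi_{k+1}[\tau]}=Q_k(\tau)-V_k(s_1)+\sum_{h<H}\big(Q_k(z_h)-V_k(x_{h+1})\big).$$
The summands at cut histories vanish. In the others, under $\mathbb E^\pi$, we may replace $V_k(x_{h+1})$ by its mean under $\mathbb P(\cdot|s_h,a_h)$. The right side therefore has mean $\mathbb E^\pi Y_k-V_k(s_1)$.

Summed over $k$, the left side is at least $-H\log A$, because $\pi_1$ is uniform. Together with (6), this gives
$$\sum_kV_k(s_1)\le\eta\sum_k\mathbb E^\pi\ell_k+\Lambda+H\log A.$$

Lemma A.2 gives $\mathbb E^\pi\ell_k\le1-\bar T_k(\pi,\pi_k)+\omega$. Combining with (5),
$$
\sum_k\Big(\bar T_k(\pi,\pi_k)-\frac12\Big)\le\frac{2\Lambda}\eta+\eta SK+2\omega K+51\sum_k\Gamma_k .
$$
Substitute $\eta$ and apply Lemma A.1. ∎

**Lemma A.5.** The functions (1) are $(D,\omega)$-certificates with the parameters in Theorem 4.2.

*Proof.* They are nondecreasing in $j$ and lie in $[0,1]$ by construction. Fix $T$ and $\rho$, and abbreviate $d=d_T$ and $\beta=\beta_T$.

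Order the comparisons by the level at which they first appear. By Lemma E.1, $T\in\mathcal B_j$ for all $j$, except with probability $\alpha$. On this event,
$$T(\tau_1,\sigma)-w_j(\sigma)\le c_j(\sigma)\le T(\tau_1,\sigma)\quad\text{for all }\sigma.$$
Here $w_j(\sigma)$ is the supremum of $|T'-T|(\tau_1,\sigma)$ over all $T'\in\mathcal F_T$ for which $(T'-T)^2$ sums to at most $4\beta$ over the pairs compared at level $j$.

Write $w_j=w_j(\tau)$. Then (C1) holds with error $\alpha$, and (C2) holds with error $\mathbb Ew_J+\alpha$. The left side of (C3) is at most $\mathbb Ew_{j-1}^2+\alpha$. Since $\alpha\le1/n$, it remains to bound the moments of $w_j$.

*Complete comparisons.* Let $m=2^j$, and label the fresh trajectory $\tau$ by $m+1$. For distinct $a,b\in[m+1]$, define $w_{ab}$ like $w_j$, but evaluated at the pair $(a,b)$ and constrained on all pairs that avoid $b$. The function $(T'-T)^2$ is symmetric in its arguments. By exchangeability, each $w_{ab}$ therefore has the law of $w_j$.

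Fix $\epsilon\ge\alpha$ and apply Lemma E.2 to the ordered pairs with $w_{ab}>\epsilon$. For $(a,b)$, exempt the $2m-1$ other ordered pairs that contain $b$. The remaining squared differences sum to at most $8\beta$, since each unordered pair appears at most twice. So at most $d(2m+8\beta/\epsilon^2)$ ordered pairs qualify, and
$$\Pr(w_j>\epsilon)\le\frac{2d}m+\frac{8d\beta}{m^2\epsilon^2}.$$
Integrating, with the trivial bound below $\epsilon=\sqrt{8d\beta}/m$, gives
$$\mathbb Ew_j^2\le\mathbb Ew_j\le(2d+6\sqrt{d\beta})\,2^{-j}.$$

*Matched comparisons.* Let $m=2^{j-1}$. Dropping the pair $(\tau_1,\tau_2)$ from the constraint can only increase $w_j$. The other $m-1$ pairs and $(\tau_1,\tau)$ are i.i.d. The same argument, now with no exemptions, gives
$$\Pr(w_j>\epsilon)\le\frac dm\Big(1+\frac{4\beta}{\epsilon^2}\Big)\qquad(\epsilon\ge\alpha).$$
Hence $\mathbb Ew_j^2\le\alpha^2+d(1+8\beta\log(1/\alpha))/m$. Finally, $\mathbb Ew_J\le(\mathbb Ew_J^2)^{1/2}$. ∎

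Theorem 4.2 follows from Proposition A.4 and Lemma A.5. ∎

## B Proof of Theorem 4.4

**Construction.** Fix a dimension $p$ and an odd integer $w$ with $3\le w\le p$. Let $\mathcal V$ be the set of vectors in $\{0,1\}^p$ with exactly $w$ ones and first coordinate $1$. Write $N=|\mathcal V|=\binom{p-1}{w-1}$.

The action set is $\mathcal V$. From $s_1$, action $v$ leads to state $v$ or to state $0\in\mathbb R^p$, each with probability $1/2$. Preferences depend only on this second state.

An overseer has a type $\theta\in\{\pm1\}^p$. Let $\chi_v(\theta)=\prod_{i:v_i=1}\theta_i$, and let $\mathbb E_0$ denote expectation over uniform $\theta$. For an odd function $\varphi$, put
$$\hat\varphi=\mathbb E_0[\chi_v(\theta)\varphi(\theta^\top v)].$$
This number does not depend on $v\in\mathcal V$. The population $\nu_v$ has density $1+\frac12\mathrm{sign}(\hat\varphi)\chi_v$ with respect to the uniform law.

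For every $v'\in\mathcal V\setminus\{v\}$,
$$
\mathbb E_{\nu_v}\varphi(\theta^\top v)=\tfrac12|\hat\varphi|,\qquad
\mathbb E_{\nu_v}\varphi(\theta^\top v')=\mathbb E_{\nu_v}\varphi(\theta^\top(v-v'))=0.\tag{7}
$$
To see this, note that the uniform part of each expectation vanishes because $\varphi$ is odd. Moreover, each of $v'$ and $v-v'$ is zero on some coordinate in the support of $v$. Averaging over that coordinate removes the term containing $\chi_v$.

In each instance below, under $\nu_v$, state $v$ beats state $0$ with probability $\frac12+\Delta$. For $v'\ne v$, the state pairs $(v,v')$ and $(v',0)$ are tied. Thus action $v$ beats every other action by $\Delta/4$, and
$$\mathrm{Gap}(\hat\pi)\ge\tfrac\Delta4\big(1-\hat\pi(v|s_1)\big).\tag{8}$$

Given the presented states, let $W(o|\theta)$ be the law of one episode's feedback $o$, and let $\bar W(o)=\mathbb E_0W(o|\theta)$. Define
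$$\mathcal I(W)=\sum_{o:\bar W(o)>0}\frac{\mathbb E_0W(o|\theta)^2}{\bar W(o)}.$$
This quantity lies between $1$ and the number of possible outcomes. We allow $W$ to depend on additional randomness that is independent of $\theta$ and is revealed after the episode.

**Lemma B.1.** Suppose that $\mathbb E\,\mathcal I(W)\le I$ for every list of at most $n$ states, and that $K\le N/(4I)$. Then every algorithm has $\mathbb E\,\mathrm{Gap}(\hat\pi)\ge\Delta/8$ under some $\nu_v$.

*Proof.* Under $\nu_v$, the feedback law is
$$W_v(o)=\bar W(o)\pm\tfrac12\mathbb E_0[\chi_v(\theta)W(o|\theta)]\ge\tfrac12\bar W(o).$$
The functions $\chi_v$ are orthonormal. Bounding relative entropy by the chi-square divergence and applying Bessel's inequality gives
$$
\sum_v\mathrm{KL}(\bar W\|W_v)\le\sum_o\sum_v\frac{\big(\mathbb E_0[\chi_v(\theta)W(o|\theta)]\big)^2}{2\bar W(o)}\le\frac{\mathcal I(W)}2.
$$

Let $\mathbb Q_0$ and $\mathbb Q_v$ be the laws of the whole interaction under the uniform population and under $\nu_v$. Given the past, the presented states have the same law under both. The chain rule gives $\sum_v\mathrm{KL}(\mathbb Q_0\|\mathbb Q_v)\le KI/2$. By Pinsker's and Jensen's inequalities,
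$$\frac1N\sum_v\mathbb E_{\mathbb Q_v}\hat\pi(v|s_1)\le\frac1N+\frac12\sqrt{\frac{KI}N}\le\frac12.$$
Now apply (8). ∎

**Proof of (a).** Take $p=d$, and let $w-1$ be an even integer nearest to $(p-1)/2$. Then $N\ge2^{0.9p}$ for large $p$. For states $x,x'$, define
$$
T_\theta(x,x')=\tfrac12+\varphi\big(\theta^\top(x-x')\big),\qquad
\varphi(t)=\lambda\Big(t+\frac1\pi\sin\frac{\pi t}2\Big),\qquad
\lambda=\frac1{2n(p+1)}.
$$
The slope of $\varphi$ lies in $[\lambda/2,3\lambda/2]$. Since $|\theta^\top(x-x')|\le p$, we have $|T_\theta-\frac12|\le\frac1{2n}\le\frac14$.

Because $w$ is odd, $\sin(\pi\theta^\top v/2)=(-1)^{(w-1)/2}\chi_v(\theta)$. Because $w\ge3$, the linear part of $\varphi$ is orthogonal to $\chi_v$. Hence $|\hat\varphi|=\lambda/\pi$, and (7) gives $\Delta=\lambda/(2\pi)$.

For any two types, the chi-square divergence between the laws of one comparison is at most $n^{-2}/(3/16)$. There are at most $n^2/2$ independent comparisons. Convexity of $t\mapsto1/t$ gives
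$$
\mathcal I(W)\le\max_{\theta,\theta'}\sum_o\frac{W(o|\theta)^2}{W(o|\theta')}\le\Big(1+\frac{16}{3n^2}\Big)^{n^2/2}<16.
$$

For large $d$, we have $2^{d/2}\le N/64$, so Lemma B.1 gives the gap bound. Applying it to the mixture of played policies gives the regret bound. ∎

**Proof of (b).** Take $p=d$ and fix an odd $w\ge r+2$. Use the Bradley–Terry model with utility $\lambda\theta^\top x$. This corresponds to $\varphi(t)=\frac12\tanh(\lambda t/2)$.

Every odd Taylor coefficient of $\tanh$ is nonzero. Also, $\mathbb E_0[\chi_v(\theta)(\theta^\top v)^i]$ equals $0$ for $i<w$ and $w!$ for $i=w$. Thus $\hat\varphi=a_w\lambda^w+O_w(\lambda^{w+2})$ with $a_w\ne0$.

Choose $\lambda\in(0,1/w]$, depending only on $w$, so that $\hat\varphi\ne0$. The utilities then lie in $[-1,1]$, and $\Delta=|\hat\varphi|/2$ depends only on $r$.

The feedback has at most $2^{n^2}$ outcomes, while $N=\Omega_w(d^{r+1})$. For large $d$, Lemma B.1 therefore applies to all $K\le d^r$. Take $\varepsilon_r=\Delta/16$. ∎

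## C Proof of Theorem 5.2

**Certificates.** The functions (4) are nondecreasing in $j$. They satisfy $c_j(\sigma)\le T_u(\tau_1,\sigma)$, because the true utility $u$ agrees with the ranking. This gives (C1).

Consider the $2^j$ exchangeable trajectories $\tau_2,\dots,\tau_{2^j},\tau$. Call one of them, $\sigma$, *unresolved* if some $u'\in\mathcal U$ orders $\tau_1$ and all the others as $u$ does, but has $T_{u'}(\tau_1,\sigma)<T_u(\tau_1,\sigma)$.

The unresolved trajectories form a star with pivot $\tau_1$, so there are at most $d_R$ of them. By exchangeability,
$$\Pr\big(c_j(\tau)<T_u(\tau_1,\tau)\big)\le d_R2^{-j}.$$
This gives (C2) with $\omega=d_R/n$. The increment $c_j(\tau)-c_{j-1}(\tau)$ lies in $[0,1]$ and vanishes unless $c_{j-1}(\tau)<T_u(\tau_1,\tau)$. Hence (C3) holds with $D=2d_R$. Proposition A.4 gives the regret bound.

**Linear utilities.** We follow the pigeonhole argument of Kane et al. (2017). Consider a star for $u=\theta^\top\phi$, and put $\mathbf x_i=\phi(\sigma_0)-\phi(\sigma_i)$. Each $\sigma_i$ is tied with the pivot or strictly below it.

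For a tied point $\sigma_i$, the parameter of $u_i$ is orthogonal to the vectors of all other tied points, but not to $\mathbf x_i$. These vectors are therefore linearly independent, so there are at most $d$ tied points.

Order the remaining $m$ points so that $0<\theta^\top\mathbf x_1\le\dots\le\theta^\top\mathbf x_m$, and let $\mathbf e_i=\mathbf x_{i+1}-\mathbf x_i$. The $2^{m-1}$ subset sums of the $\mathbf e_i$ take at most $(4Mm)^d$ values.

Suppose two subset sums coincide. Taking the largest index $j$ at which the subsets differ gives $\mathbf e_j=\sum_{i<j}\gamma_i\mathbf e_i$ with $\gamma_i\in\{-1,0,1\}$. Therefore
$$\mathbf x_{j+1}=\mathbf x_1+\sum_{i<j}(1+\gamma_i)\mathbf e_i.$$
Any parameter $\theta'$ that preserves the order of $\sigma_0,\dots,\sigma_j$ has $\theta'^\top\mathbf x_1>0$ and $\theta'^\top\mathbf e_i\ge0$ for $i<j$. It must therefore place $\sigma_{j+1}$ strictly below the pivot. This contradicts the definition of a star.

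Hence $2^{m-1}\le(4Mm)^d$, which gives $m=O(d\log(2dM))$. ∎

## D Proof of Theorem 5.3

**Proof of (a).** Use the construction of Appendix B with $p=d/2$ and $\varphi=\mathrm{sign}$, and choose $w$ as in the proof of Theorem 4.4(a). The type $\theta$ will only break ties in a coarser utility, and these ties will be rare.

*Utilities.* Set $R=5n$ and $L=2NpR+1$. Assign distinct integers $\lambda_v\in\{L+1,\dots,L+N\}$ to the vectors $v\in\mathcal V$. Define
$$\phi(0)=0,\qquad\phi(v)=(\lambda_vv,\ v)\in\mathbb Z^{2p}.$$
Then $\log M=O(d+\log n)$. The overseer's parameter is $(\xi,\theta/(2p))$, where $\xi$ is uniform on $\{-R,\dots,R\}^p$ and independent of $\theta$.

The coarse utility $\lambda_v\xi^\top v$ is an integer. The second block changes any utility difference by at most $1/2$, so it matters only when coarse utilities tie.

Call $v$ *active* if $\xi^\top v=0$. Two distinct vectors $v,v'$ have equal coarse utility only if both are active. Indeed, put $i=\xi^\top v$ and $i'=\xi^\top v'$. If $\lambda_vi=\lambda_{v'}i'$, then $L|i-i'|\le2NpR<L$. So $i=i'$, and $\lambda_v\ne\lambda_{v'}$ forces $i=0$.

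*Advantage of the hidden action.* The law of $\xi$ is symmetric. For any two states, it follows that
$$\bar T(x,x')-\tfrac12=\tfrac12\Pr(\text{coarse tie})\ \mathbb E_{\nu_v}\mathrm{sign}\big(\theta^\top(x-x')\big).$$
By (7), the pairs $(v,v')$ and $(v',0)$ are tied, and $\Delta=\frac14\Pr(\xi^\top v=0)\,|\hat\varphi|$.

To compute $\hat\varphi$, condition on $w-1$ of the relevant signs. The conditional mean of $\chi_v(\theta)\,\mathrm{sign}(\theta^\top v)$ is zero unless these signs sum to zero. In that case it equals $(-1)^{(w-1)/2}$. Hence
$$|\hat\varphi|=2^{1-w}\binom{w-1}{(w-1)/2}\ge\frac1{\sqrt{2p}}.$$

The integer variable $\xi^\top v$ has a symmetric log-concave law, so zero is a mode. By Chebyshev's inequality, at least $3/4$ of its mass lies on at most $5R\sqrt p$ integers. Thus $\Pr(\xi^\top v=0)\ge3/(20R\sqrt p)$, and $\Delta\ge c/(pn)$.

*Information in one ranking.* Reveal $\xi$ after the episode. Given $\xi$, the ranking is determined by the values $\theta^\top v$ of the active presented vectors. If these vectors have rank $r$, the values on a basis determine all the others. So there are at most $(p+1)^r$ possible rankings.

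Any $r$ linearly independent vectors are all active with probability at most $(2R+1)^{-r}$. This holds because fixing a suitable set of $p-r$ coordinates of $\xi$ leaves at most one solution. Therefore
$$
\mathbb E\,\mathcal I(W)\le\sum_{r=0}^n\binom nr\Big(\frac{p+1}{2R+1}\Big)^r\le e^{(p+1)/10}.
$$

For large $p$, we have $N/(4e^{(p+1)/10})\ge2^{p/2}=2^{d/4}$. Lemma B.1 completes the proof. ∎

**Proof of (b).** We may assume $d_R>4$. Take a star of size $d_R$. Split its points into those tied with the pivot and those strictly below it. Let the action set be the larger part, which has size $m\ge d_R/2$. In either case, $u_i$ ranks $\sigma_i$ strictly above every other action. Under $u_i$, a policy with gap at most $1/8$ must therefore give $\sigma_i$ probability at least $3/4$.

Fix the algorithm's randomness, and run it against $u$ with a budget of $t$ trajectories. It tries at most $t$ actions, and its output gives probability at least $3/4$ to at most one action. For every other action $\sigma_i$, the run against $u_i$ is identical and fails.

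The success probability averaged over $i$ is thus at most $(t+1)/m$. Requiring it to be at least $1/2$ gives $t\ge d_R/4-1$. ∎

## E Auxiliary Lemmas

**Lemma E.1** (a special case of Ayoub et al., 2020, Theorem 5). Let $\mathcal G$ be a class of $[0,1]$-valued functions with sup-norm covering number $N$ at scale $\alpha\le1/4$. Suppose the inputs $X_t$ are predictable, and the responses $Y_t\in[0,1]$ have conditional mean $g^*(X_t)$ for some $g^*\in\mathcal G$. Let $\hat g_t$ be the least-squares fit to the first $t$ observations. There is an absolute constant $C_0\ge1$ such that, with probability at least $1-\delta'$,
$$\sum_{i\le t}(\hat g_t-g^*)^2(X_i)\le C_0\log\frac N{\alpha\delta'}\qquad\text{for all }t\le1/\alpha.$$

The last lemma adds exempt indices to the counting argument of Russo and Van Roy (2013).

**Lemma E.2.** Let $\mathcal G$ have $\alpha$-Eluder dimension at most $d$, and let $\epsilon\ge\alpha$. Suppose that each of the points $X_1,\dots,X_m$ has a difference $g_i$ of two members of $\mathcal G$, and a set $E_i$ of at most $r$ exempt indices, such that
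$$|g_i(X_i)|>\epsilon\qquad\text{and}\qquad\sum_{l<i,\ l\notin E_i}g_i(X_l)^2\le B.$$
Then $m\le d\,(r+1+B/\epsilon^2)$.

*Proof.* Place the points, in order, into $r+1+\lfloor B/\epsilon^2\rfloor$ bins. When $X_i$ arrives, at most $r$ bins contain an exempt index. Among the other bins, at most $\lfloor B/\epsilon^2\rfloor$ have $\sum g_i^2>\epsilon^2$. Some bin therefore has $\sum g_i^2\le\epsilon^2$, and we put $X_i$ there.

Each point is then $\epsilon$-independent of the earlier points in its bin. So every bin holds at most $d$ points. ∎
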